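# The Price of an Unknown Contamination Level in Singular Value Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each entry of a low-rank $m$-by-$n$ matrix is observed in noise with probability $\kappa$, and is otherwise replaced by a random value at an unmarked position. The optimal shrinker of Barash and Gavish requires $\kappa$. We determine the cost of not knowing it, for fixed rank and proportional dimensions.

Suppose first that the signal has fixed singular values and Haar singular vectors, and that the noise and the replacements are Gaussian with a common unknown variance. Then the $mn$ entries are asymptotically worth a single Gaussian observation of $1/\kappa$, and the singular values alone are worth nothing. We compute the variance of that observation, construct a statistic that attains it, and find the exact minimax regret.

We then consider worst-case incoherent signals with entries at most of the order of the noise, under symmetric contamination laws with ten bounded moments. The mean square error is $O(1)$ when $\kappa$ is known. When it is not, the minimax error has order $n^{1/3}$, $n^{1/2}$, $n^{3/5}$ or $n$, depending on what is known about the contamination.

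## 1 Introduction

An estimator that is optimal for known contamination parameters is useful to the extent that those parameters can be learned. This paper examines that step for the singular value shrinker of Barash and Gavish [1].

Let $X$ be an unknown $m$-by-$n$ matrix of rank at most $r$, with $m\le n$ and $m/n\to\beta\in(0,1]$. Independently over entries, we observe

$$
Y_{ij}=\begin{cases}X_{ij}+Z_{ij}/\sqrt n&\text{with probability }\kappa,\\ W_{ij}/\sqrt n&\text{with probability }1-\kappa,\end{cases}\tag{1}
$$

where the $Z_{ij}$ and $W_{ij}$ are i.i.d. copies of centered variables $Z$ and $W$. The corrupt positions are not revealed. This is the mode called "additive noise and corrupt-at-random" in [1].

Since $\mathbb EY=\kappa X$, the shrinker of [1] is the white-noise shrinker of [2, 3] multiplied by

$$\rho=1/\kappa .$$

For square matrices of rank $r$, its worst-case asymptotic mean square error is $2r\rho^2\sigma_B^2$, where $\sigma_B^2=\kappa\mathbb EZ^2+(1-\kappa)\mathbb EW^2$.

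The level $\sigma_B$ is easy to estimate. As for $\rho$, Section 5 of [1] treats missing entries, which can be counted, and leaves the other modes to be handled individually. With $mn$ observations and one unknown number, this may look routine. We show that it is not, and that the guarantees of [1] cannot be made adaptive to $\kappa$.

### 1.1 Overview of main results

Throughout, $r$ is fixed and $\rho\in[1,\rho_0]$ for a fixed $\rho_0>1$.

**The spiked Gaussian model.** Let $Z,W\sim N(0,\sigma^2)$, and let $X$ have Haar singular vectors and singular values $\rho\sigma t_k$. Here $t=(t_1,\dots,t_r)$ is fixed, with distinct nonzero entries. The cutoff of [1] is $t_k=\beta^{1/4}$. Above it, put

$$
a_k=\frac{t_k^4-\beta}{t_k^4+\beta t_k^2},\qquad b_k=\frac{t_k^4-\beta}{t_k^4+t_k^2},\qquad \eta_k=t_k\sqrt{a_kb_k}.
$$

At or below it, put $a_k=b_k=\eta_k=0$. With $\rho$ known, the shrinker has asymptotic error $\sigma^2L^*(\rho)$, where $L^*(\rho)=\rho^2(\|t\|^2-\|\eta\|^2)$. Define

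$$
K=\|\eta\|^4+\sum_kt_k^4\,(a_k^2+b_k^2+a_k^2b_k^2),\qquad J=K/\beta .\tag{2}
$$

Our first result says that the whole matrix holds the finite amount $J$ of Fisher information about $\rho$.

**Theorem 1.** *In the spiked Gaussian model, let the noise level vary with $\rho$ as $\sigma_\rho^2=1-(\rho-1)\|t\|^2/m$.*

*(a) The experiment of observing $Y$, indexed by $\rho$, converges to that of observing one $N(\rho,1/J)$ variable, in the sense of (4) below. In particular, if $\sigma$ is unknown, $\kappa$ has no consistent estimator. If $t_1\le\beta^{1/4}$, then $J=0$ and the limit is uninformative.*

*(b) For any two values of $\rho$, the total variation distance between the joint laws of all singular values of $Y$ tends to zero.*

*(c) If $t_1>\beta^{1/4}$, the statistic $\hat\rho$ of Section 5, which uses neither $t$ nor $\sigma$, converges in law to $N(\rho,1/J)$. This holds for every noise level.*

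Our second result converts this into mean square error. The *regret* of an estimator is $\sigma^{-2}\mathbb E\|\hat X-X\|_F^2-L^*(\rho)$. Let $\mathcal R$ be the minimax squared error for estimating $\rho\in[1,\rho_0]$ from one $N(\rho,1/J)$ observation. The van Trees inequality [19] gives

$$\big(J+4\pi^2/(\rho_0-1)^2\big)^{-1}\le\mathcal R\le 1/J .$$

**Theorem 2.** *In the spiked Gaussian model, fix $t$ with $t_1>\beta^{1/4}$.*

*(a) Even when $\rho$ and $\sigma$ are known, no estimator has negative asymptotic regret.*

*(b) Over $\rho\in[1,\rho_0]$ and $\sigma>0$, the minimax regret among all estimators converges to $\|\eta\|^2\mathcal R$.*

*(c) The estimator of Section 5, which uses only $Y$, $r$ and $\rho_0$, has asymptotic regret at most $\|\eta\|^2/J$. This is the limit of the value in (b) as $\rho_0\to\infty$.*

*(d) Among rotation-invariant estimators, the minimax regret converges to $\|\eta\|^2(\rho_0-1)^2/4$.*

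Our third result concerns deterministic signals, for which the loss can be far larger.

**Theorem 3.** *Let $X$ range over the incoherent matrices of Section 3, which have rank at most $r$ and $\|X\|_F^2\le m$. Let $Z,W$ be symmetric with bounded tenth moments. If $\kappa$ is known, the minimax value of $\mathbb E\|\hat X-X\|_F^2$ is $O(1)$. If $\kappa\in[1/\rho_0,1]$ is unknown, its order is as follows.*

| Class | What is known about $Z$ and $W$ | Minimax error |
|---|---|---|
| $\mathcal C_1$, $\rho_0\le 3/2$ | Gaussian, with a common unknown variance | $n^{1/3}$ |
| $\mathcal C_1$, $\rho_0>3/2$ | Gaussian, with a common unknown variance | $n^{1/2}$ |
| $\mathcal C_2$ | Gaussian, with two unknown variances | $n^{1/2}$ |
| $\mathcal C_3$ | $Z$ Gaussian with unknown variance | $n^{3/5}$ |
| $\mathcal C_4$ | nothing further | $n$ |

In $\mathcal C_1$, the rate jumps as soon as more than one third of the entries may be corrupt. In $\mathcal C_4$, two different signals can produce exactly the same law of $Y$.

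Two examples illustrate the spiked results.

1. **Square matrices of rank one.** For $t>1$ we have $a=b=1-t^{-2}$, and
$$J=2t^4a^2(1+a^2),\qquad \frac{\eta^2}{J}=\frac1{2t^2(1+a^2)} .$$
At twice the cutoff, the limiting observation of $1/\kappa$ has standard deviation $0.19$.

2. **Gross outliers.** Take data from the spiked Gaussian model, and replace a further known fraction of the entries by draws from any centered law. The result is again of the form (1), and $\mathbb EW^2$ can be as large as we like. Randomization adds no information, so $\kappa$ still has no consistent estimator.

### 1.2 Related Work

**Shrinkage and adaptation.** Optimal shrinkers were developed in [2, 3, 4], and Dobriban, Leeb and Singer [5] treat masks that are observed. Montanari, Ruan and Yan [6] adapt to an unknown *additive* noise law, a setting in which $\mathbb EY=X$ and no scale factor has to be learned. Theorem 2(a) is what the Bayesian theory of [7, 8] leads one to expect, and we include it as a benchmark. We know of no earlier determination of the cost of an unknown $\kappa$ in (1).

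**Likelihood ratios in spiked models.** Gaussian limits for testing the presence of a subcritical spike appear in [9, 10, 11]. Second-order terms of the entrywise likelihood already play a role in Chung, Lee and Lee [11]. The limit experiment in [12] concerns the size of a supercritical spike, as seen through eigenvalues. Our parameter is invisible to the singular values and is informative only above the cutoff. We use the standard spin-glass device of two independent posterior samples.

**Mixtures.** For a constant matrix $X$, model (1) is a two-component mixture. Gadat et al. [13] and Do et al. [14] obtain rates when one component is known, and [14] finds fourth-order degeneracy in the Gaussian case. Our lower bounds in Theorem 3 use the familiar moment-matching method, as in [15]. The matching upper bounds must handle two unknown components and a different unknown location in every entry.

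## 2 Contamination Classes

Fix a constant $C_0\ge10^5$. The class $\mathcal C_4$ consists of the pairs of symmetric laws with $\mathbb EZ^{10},\mathbb EW^{10}\le C_0$. The subclasses $\mathcal C_1\subset\mathcal C_2\subset\mathcal C_3\subset\mathcal C_4$ are those described in Theorem 3.

When $Z,W\sim N(0,\sigma^2)$, model (1) becomes

$$Y=M\odot X+\sigma G .$$

Here $\odot$ is the entrywise product, $M$ has i.i.d. Bernoulli$(\kappa)$ entries, and $G$ has i.i.d. $N(0,1/n)$ entries.

## 3 Signal Models

**Spiked signals (Theorems 1 and 2).** Fix $t_1\ge\dots\ge t_r\ge0$, with the nonzero values distinct. Let

$$X=\rho\sigma S,\qquad S=\sum_{k\le r}t_k\tilde u_k\tilde v_k^\top,$$

where $(\tilde u_k)$ and $(\tilde v_k)$ are independent Haar orthonormal frames. We write $P_\rho$ for the joint law of the frames and $Y$ when $\sigma=\sigma_\rho$. Under $P_1$ we have $Y=S+G$.

**Incoherent signals (Theorem 3).** Here $X$ is any deterministic matrix with

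$$\operatorname{rank}X\le r,\qquad\|X\|_F^2\le m,\qquad\max_{ij}|X_{ij}|\le C_0\|X\|_F/\sqrt{mn}.$$

The constants in Theorem 3 depend only on $r,\beta,\rho_0,C_0$.

## 4 Main Results

We now make Theorem 1(a) precise. Let $Y=\sum_iy_iu_iv_i^\top$ be the SVD. Put $U_{ik}=\sqrt m\,u_k(i)$ and $V_{jk}=\sqrt n\,v_k(j)$. For an array $w$ with average entry $\bar w$, let

$$Q(w,Y)=\tfrac12\sum_{ij}(w_{ij}-\bar w)Y_{ij}^2 .$$

Let $\ell(x)^2=(1+x^2)(1+\beta/x^2)$ and $\ell_k=\ell(\max(t_k,\beta^{1/4}))$. Define

$$
\begin{aligned}
\hat w_{ij}&=\Big(\sum_k\eta_kU_{ik}V_{jk}\Big)^2+\sum_kt_k^2\big[a_k(1-b_k)U_{ik}^2+(1-a_k)b_kV_{jk}^2\big],\\
\nu&=\Big(\sum_k\eta_k\ell_k\Big)^2+\sum_k\big[\eta_k^2\ell_k^2+t_k^2a_k(\ell_k^2-1)+t_k^2b_k(\ell_k^2-\beta)\big],\\
T&=Q(\hat w,Y)-\nu .
\end{aligned}\tag{3}
$$

The mask adds variance where the signal is large. The weights $\hat w$ predict those places from the singular vectors, and $\nu$ removes the bias caused by using the data twice.

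Let $L_\rho$ be the likelihood ratio of the law of $Y$ under $P_\rho$ to its law under $P_1$. Theorem 1(a) asserts that, under $P_1$,

$$
T\Rightarrow N(0,\beta K),\qquad\log L_\rho=\frac{\rho-1}{\beta}\,T-\frac{(\rho-1)^2}2J+o_P(1).\tag{4}
$$

In Theorem 2(d), *rotation-invariant* means that $\hat X(O_1YO_2^\top)=O_1\hat X(Y)O_2^\top$ for all orthogonal $O_1,O_2$. The next lemma links Theorems 1 and 2. Put $\hat S=\sum_k\eta_ku_kv_k^\top$.

**Lemma 1 (Decomposition of the loss).** *For any estimator with $\|\hat X\|_F=O_P(1)$, under $P_\rho$,*

$$\|\hat X-X\|_F^2=L^*(\rho)+\|\hat X-\rho\hat S\|_F^2+o_P(1).$$

## 5 Estimating the Model Parameters

The following procedure costs a rank-$r$ SVD and $O(rmn)$ further operations.

1. Put $\hat\sigma^2=\|Y\|_F^2/m$. In the next two steps, use $Y/\hat\sigma$ in place of $Y$ and $m/n$ in place of $\beta$.
2. For $k\le r$, let $\hat t_k\ge\beta^{1/4}$ solve $\ell(\hat t_k)=\max(y_k,1+\sqrt\beta)$.
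3. Compute $\hat\eta,\hat K,\hat T$ from (2) and (3) with $\hat t$ in place of $t$. Set $\hat\rho=1+\hat T/\hat K$, or $\hat\rho=1$ if $\hat K=0$.
4. Output $\hat X_\delta=\delta(\hat\rho)\,\hat\sigma\sum_k\hat\eta_ku_kv_k^\top$, where $\delta$ is the projection onto $[1,\rho_0]$.

The proofs also use other continuous maps $\delta:\mathbb R\to[1,\rho_0]$.

## 6 Proofs

Limits of random variables are in probability unless stated otherwise. We use Le Cam's first and third lemmas [18, Chapter 6]. The proofs of Theorems 1 and 2 are unchanged if $\rho$ is replaced by a convergent sequence, so their conclusions are uniform on $[1,\rho_0]$.

Under $P_1$, let $S^1=S$. Draw a second pair of frames from the conditional law given $Y$, and let $S^2$ be the resulting signal. Thus $S^1,S^2$ are conditionally i.i.d. given $Y$. For $s=1,2$ put

$$w^s=mn\,S^s\odot S^s,\qquad T^s=Q(w^s,Y-S^s),\qquad K_*=\|t\|^4+3\sum_kt_k^4 .$$

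The following lemma is the main technical step. Its proof comes last.

**Lemma 2.** *Under $P_1$:*

*(i) $\langle S^s,\hat S\rangle$ and $\langle S^1,S^2\rangle$ tend to $\|\eta\|^2$. The empirical variance of the entries of $w^s$ tends to $2K_*$.*

*(ii) $(T,T^1,T^2)\Rightarrow(\xi,\xi+\xi^1,\xi+\xi^2)$. Here $\xi,\xi^1,\xi^2$ are independent centered normals with variances $\beta K$, $\beta(K_*-K)$ and $\beta(K_*-K)$.*

*(iii) $\mathbb E[\varphi(T)\mid y_1,\dots,y_m]\to\mathbb E\varphi(\xi)$ for every bounded continuous $\varphi$.*

*(iv) $\hat\sigma\to1$ and $\hat\eta\to\eta$. If $K>0$, then $\hat\rho=1+T/K+o_P(1)$.*

We also need a standard Hermite estimate. Let $\phi$ be the standard normal density and $\mathrm{He}_k$ the Hermite polynomials.

**Lemma 3.** *Let $f$ be the density of $\zeta+\sqrt vN$, where $N\sim N(0,1)$ is independent of $\zeta$, $|\zeta|\le\epsilon$ and $|v-1|\le\epsilon^2$. For small $\epsilon$, we have $f/\phi=\sum_kc_k\mathrm{He}_k/k!$ with $c_k=\int\mathrm{He}_kf$. The terms with $k\ge j$ have total squared $L^2(\phi)$ norm at most $C_j\epsilon^{2j}$.*

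*Proof.* We have $\sum_kc_kz^k/k!=\mathbb Ee^{z\zeta+(v-1)z^2/2}$. Comparing coefficients with $e^{\epsilon z+\epsilon^2z^2/2}$ gives $|c_k|\le\epsilon^k\mathbb E(1+N)^k\le(C\epsilon)^k\sqrt{k!}$. Apply Parseval's identity. ∎

**Proof of Theorem 1.** Put $h=\rho-1$ and $\Theta=\sqrt nS$. Given the frames, the variables $N_{ij}=\sqrt n(Y-S)_{ij}$ are independent. They are standard normal under $P_1$. Under $P_\rho$ they have the law of $(\sigma_\rho\rho M_{ij}-1)\Theta_{ij}+\sigma_\rho N$.

Apply Lemma 3 with $\epsilon=C(|\Theta_{ij}|+n^{-1/2})$. The first two coefficients are

$$c_1=O(|\Theta_{ij}|/n),\qquad c_2=d_{ij}+O(\Theta_{ij}^2/n),\qquad d_{ij}=h(w^1_{ij}-\|t\|^2)/m .$$

Since $\max|\Theta_{ij}|=O_P(n^{-1/2}\log n)$, the likelihood ratio $\Lambda=dP_\rho/dP_1$ has the form

$$\Lambda=\prod_{ij}\big(1+\tfrac12d_{ij}(N_{ij}^2-1)+R_{ij}\big).$$

Conditionally on the frames, the $R_{ij}$ are independent and centered, and the sum of their variances tends to zero. All factors tend to one uniformly. By Lemma 2(i), $\sum d_{ij}^2\to2h^2K_*/\beta$. Expanding the logarithm to second order gives

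$$\log\Lambda=hT^1/\beta-h^2K_*/(2\beta)+o_P(1).\tag{5}$$

The limit $\Lambda_\infty$ of $\Lambda$ is positive and has mean one. Hence $\Lambda$ is uniformly integrable, and $P_\rho$ and $P_1$ are mutually contiguous.

Now $L_\rho=\mathbb E[\Lambda\mid Y]$. Let $\Lambda^s$ be $\Lambda$ evaluated at $(S^s,Y)$. Fix $c>0$ and define the bounded continuous function $\varphi_c(x)=\mathbb E[\Lambda_\infty\wedge c\mid\xi=x]$. Conditional independence gives

$$
\mathbb E\big(\mathbb E[\Lambda\wedge c\mid Y]-\varphi_c(T)\big)^2=\mathbb E\prod_{s=1,2}\big(\Lambda^s\wedge c-\varphi_c(T)\big).\tag{6}
$$

By (5) and Lemma 2(ii), the right side tends to zero. As $c\to\infty$, $\varphi_c(x)$ increases to $\exp(hx/\beta-h^2J/2)$. Uniform integrability now gives (4). The laws are mutually contiguous, so no estimator is consistent at two values of $\rho$. This proves (a).

The likelihood ratio of the singular values is $\mathbb E[L_\rho\mid y_1,\dots,y_m]$. By (4), Lemma 2(iii) and uniform integrability, it tends to one in $L^1$. This proves (b).

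By Le Cam's third lemma, $T\Rightarrow N(hK,\beta K)$ under $P_\rho$. Lemma 2(iv) transfers to $P_\rho$ by contiguity. Since $\hat\rho$ is scale invariant, its law does not depend on $\sigma$. This proves (c). ∎

**Proof of Lemma 1.** Put $D^s=S^s-\hat S$. Under $P_1$, Lemma 2(i) gives $\|D^1\|_F^2\to\|t\|^2-\|\eta\|^2$ and $\langle D^1,D^2\rangle\to0$. For any matrix $B$ determined by $Y$,

$$\mathbb E[\langle B,D^1\rangle^2\mid Y]\le\|B\|_F^2\;\mathbb E[\langle D^1,D^2\rangle^2\mid Y]^{1/2}.$$

Indeed, the last factor is the Hilbert–Schmidt norm of the conditional second-moment operator of $D^1$. Therefore $\langle\hat X-\rho\hat S,D^1\rangle\to0$ under $P_1$, and by contiguity under $P_\rho$. Expand $\|\hat X-\rho\hat S-\rho D^1\|_F^2$ and use $X=\rho S+o(1)$. ∎

**Proof of Theorem 2.** For the lower bounds, take $\sigma=\sigma_\rho$. In (a) this loses nothing, by scaling. Project $\hat X$ onto the Frobenius ball of radius $\rho_0\|t\|$. This cannot increase the loss, and it preserves rotation invariance.

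Put $\tilde\rho=\langle\hat X,\hat S\rangle/\|\eta\|^2$. By Lemma 1 and boundedness, the regret is at least

$$\|\eta\|^2\,\mathbb E_\rho(\tilde\rho-\rho)^2-o(1).\tag{7}$$

This proves (a).

For a finitely supported prior on $\rho$, the Bayes risk of estimating $\rho$ is the $P_1$-expectation of a continuous function of the $L_\rho$ with linear growth. By (4) and uniform integrability, it converges to the Bayes risk in the $N(\rho,1/J)$ experiment. The supremum of these Bayes risks is $\mathcal R$. This gives the lower bound in (b).

If $\hat X$ is rotation-invariant, then $\tilde\rho$ is a function of the singular values. Apply Theorem 1(b) to $\rho=1$ and $\rho=\rho_0$ in (7). This gives the lower bound in (d).

For the upper bounds, $\hat X_\delta$ is scale equivariant, so its regret does not depend on $\sigma$. Under $P_\rho$ it equals $\delta(\hat\rho)\hat S+o_P(1)$. The bound $\|\hat X_\delta\|_F\le\rho_0\sqrt r\,\|Y\|_{op}$ makes its loss uniformly integrable. By Lemma 1 and Theorem 1(c), its regret tends to

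$$\|\eta\|^2\,\mathbb E\big(\delta(\rho+J^{-1/2}N)-\rho\big)^2 .$$

For (b), take $\delta$ to be the minimax rule, which is a Bayes rule and hence continuous. For (c), take the projection. For (d), take the constant $(1+\rho_0)/2$. ∎

**Proof of Theorem 3: lower bounds.** Fix two distinct values $\rho,\rho'\in(1,\rho_0]$. Under the first, let every entry of $\sqrt nX$ equal $\rho\theta$, where $\theta>0$ is small. The variables $\sqrt nY_{ij}$ are then i.i.d., with a density $\Pi_\rho$ of mean $\theta$. Define $X'$ and $\Pi_{\rho'}$ in the same way. Then $\|X-X'\|_F^2=m(\rho-\rho')^2\theta^2$.

For the first three classes we choose the contamination so that both densities are at least $c\phi$ and their first $k-1$ moments agree. Their difference will be a fixed linear combination of densities covered by Lemma 3 with $\epsilon=C\theta$. Hence $\chi^2(\Pi_\rho,\Pi_{\rho'})\le C\theta^{2k}$. With $\theta=n^{-1/k}$, the two laws of $Y$ have bounded $\chi^2$ divergence. The two-point bound then gives risk at least $cn^{1-2/k}$.

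*Class $\mathcal C_1$.* Take $\sigma^2=1+(\rho_0-\rho)\theta^2$. The mean and variance of $\Pi_\rho$ do not depend on $\rho$, so $k=3$. The third cumulant is $(\rho-1)(\rho-2)\theta^3$. If $\rho_0>3/2$, we can choose $\rho+\rho'=3$, which gives $k=4$.

*Class $\mathcal C_2$.* Take

$$\mathbb EZ^2=1+\Big(c_1-\frac{\rho^2}3\Big)\theta^2,\qquad\mathbb EW^2=1+\Big(c_1-\frac{2\rho^2}{3(\rho-1)}\Big)\theta^2,$$

with $c_1$ large enough that both exceed one, for both $\rho$ and $\rho'$. The second and third moments of $\Pi_\rho$ are $1+c_1\theta^2$ and $3\theta(1+c_1\theta^2)$. So $k=4$.

*Class $\mathcal C_3$.* Let $Z$ have density $f_\rho=N(0,1-\rho^2\theta^2/3)$, and put

$$f_\rho^\pm=\tfrac12\big[f_\rho(\cdot-\rho\theta)\pm f_\rho(\cdot+\rho\theta)\big].$$

Let $f_0=(1-\gamma)N(0,1)+\gamma N(0,2)$, where $\gamma>0$ and $1-\gamma>\max(\kappa,\kappa')$.

For small $\theta$ we have $f_0-\kappa f_\rho^+\ge c\phi$. This holds on compact sets because $f_\rho^+\to\phi$, and in the tails because $N(0,2)$ dominates. Let $W$ have the symmetric density $(f_0-\kappa f_\rho^+)/(1-\kappa)$. As $\theta\to0$, its tenth moment tends to that of a mixture of $N(0,1)$ and $N(0,2)$, which is below $C_0$. We obtain

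$$\Pi_\rho=f_0+\kappa f_\rho^- .\tag{8}$$

The even moments of $\kappa f_\rho^-$ vanish, and its first and third moments are $\theta$ and $3\theta$. So $k=5$.

*Class $\mathcal C_4$.* Repeat the last construction with $f_\rho=\phi*\mathrm{Unif}[-\rho'\theta,\rho'\theta]$, and with $\rho,\rho'$ interchanged for $f_{\rho'}$. The Fourier transform of $\kappa f_\rho^-$ at $x$ is

$$i\,e^{-x^2/2}\,\frac{\sin(\rho\theta x)\sin(\rho'\theta x)}{\rho\rho'\theta x}.$$

This is symmetric in $\rho$ and $\rho'$, so (8) gives $\Pi_\rho=\Pi_{\rho'}$. A small fixed $\theta$ yields risk at least $cn$. ∎

**Proof of Theorem 3: upper bounds.** In $\mathcal C_4$, the zero estimator has loss at most $m$.

We use one fact about random matrices. An $m$-by-$n$ matrix $\Xi$ with independent centered entries and bounded fourth moments satisfies $\mathbb E\|\Xi\|_{op}^2\le Cn$. Latała's inequality [20] bounds $\mathbb E\|\Xi\|_{op}$ by $C\sqrt n$, and the Efron–Stein inequality bounds the variance by $C\,\mathbb E\max\Xi_{ij}^2\le Cn$.

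If $\theta$ has rank at most $r$, the rank-$r$ truncated SVD of $\theta+\Xi$ has squared Frobenius error at most $8r\|\Xi\|_{op}^2$. Applied to $\sqrt nY$, this gives the $O(1)$ bound for known $\kappa$.

*The estimator.* Let $\theta=\kappa\sqrt nX$ and $s=\|\theta\|_F/\sqrt{mn}\le1$. Put each position in a set $\Omega$ independently with probability $1/2$, and write $\operatorname{av}$ for averages over $\Omega$. Let $\hat\theta$ be the rank-$r$ truncated SVD of $2\sqrt n\,Y\odot1_{\Omega^c}$. Then $\mathbb E\|\hat\theta-\theta\|_F^2\le Cn$.

Let $g=\operatorname{sign}\hat\theta\in\{\pm1\}$ entrywise, and let $\lambda$ be a median of $|\hat\theta|$ on $\Omega$. Let $q=\operatorname{sign}(|\hat\theta|-\lambda)$, with ties given values in $[-1,1]$ so that $\operatorname{av}q=0$. Compute

$$\hat\mu_0=\operatorname{av}(q\,nY^2),\qquad\hat\mu_j=\operatorname{av}\big((g\sqrt nY)^j\big),\quad1\le j\le5 .$$

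For a candidate $(X',\kappa',Z',W')$ in the class, let $\mu_j'$ be the expectation of $\hat\mu_j$ with $\Omega,g,q$ held fixed. Choose a candidate that minimizes, to within $1/n$,

$$\max\Big\{\|\theta'-\hat\theta\|_F/\sqrt{mn},\ \max_j|\mu_j'-\hat\mu_j|^{1/2}\Big\},$$

and output its $X'$. Primes will refer to this candidate, and unprimed symbols to the truth.

Let $\varepsilon$ be $1/n$ plus the value of the criterion at the truth. By Hoeffding's inequality and incoherence, with probability $1-O(e^{-cn^2})$ we have $|\Omega|\ge mn/4$ and $\operatorname{av}\theta^2\ge s^2/4$. We work on this event, since the loss is always at most $4m$. On it, $\mathbb E\varepsilon^2\le C/n$, because each $\hat\mu_j$ has conditional variance $O(n^{-2})$.

With $\Delta=|\rho-\rho'|$, the loss is at most $Cm(\varepsilon^2+s^2\Delta^2)$. By Jensen's inequality, it suffices to prove

$$s\Delta\le C(\varepsilon+\varepsilon^{2/k}),\tag{9}$$

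where $k=3,4,5$ correspond to the rates $n^{1/3},n^{1/2},n^{3/5}$. We may assume $s\ge C_1\varepsilon$ for a large constant $C_1$, since otherwise (9) is immediate.

*Reduction to entries of equal size.* We have

$$|\theta|,|\theta'|\le Cs,\qquad\operatorname{av}|\theta|\ge cs,\qquad\lambda\le Cs,\qquad|\mu_j-\mu_j'|\le2\varepsilon^2 .$$

Put $\alpha_j=\operatorname{av}(g\theta)^j$ and $\alpha=\alpha_1=\mu_1$. Since $|g\theta-|\theta||\le2|\theta-\hat\theta|$, we have $\alpha\asymp s$. Also $|\alpha_j-\alpha_j'|\le Cs^{j-1}\varepsilon$.

Let $e=|\theta|-\lambda$ and $d=\operatorname{av}|e|$. Entrywise, $qe\ge|e|-2|\theta-\hat\theta|$. Therefore

$$\operatorname{av}(q\theta^2)=\operatorname{av}\big(qe(|\theta|+\lambda)\big)\ge\max(\lambda d,d^2)-Cs\varepsilon\ge csd-Cs\varepsilon,$$

where we used $\lambda+d\ge\operatorname{av}|\theta|$. Since $\mu_0=\rho\operatorname{av}(q\theta^2)$, comparison with $\mu_0'$ gives $\Delta d\le C\varepsilon$.

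Next, $\operatorname{av}|g\theta-\alpha|\le2d+C\varepsilon$, so $\Delta|\alpha_j-\alpha^j|\le Cs^{j-1}\varepsilon$. Consequently, if $\mathfrak m$ is a product of $\alpha_i$'s whose indices sum to $j$, then

$$\rho^l\mathfrak m-\rho'^{\,l}\mathfrak m'=(\rho^l-\rho'^{\,l})\alpha^j+O(s^{j-1}\varepsilon).\tag{10}$$

*Class $\mathcal C_3$.* With $v=\mathbb EZ^2$, symmetry of $W$ gives

$$\mu_3=\rho^2\alpha_3+3v\alpha_1,\qquad\mu_5=\rho^4\alpha_5+10\rho^2v\alpha_3+15v^2\alpha_1 .$$

The unknown $v$ cancels in

$$\mu_1\mu_5-\tfrac53\mu_3^2=\rho^4\big(\alpha_1\alpha_5-\tfrac53\alpha_3^2\big).$$

The left side differs from its primed version by $O(s\varepsilon^2)$. By (10), $s\Delta\le C(\varepsilon+\varepsilon^2/s^4)$. Together with $s\Delta\le Cs$, this gives (9) for $k=5$.

*Class $\mathcal C_2$.* Put $z=\kappa(\mathbb EZ^2-\mathbb EW^2)$ and $p=(\rho-1)z$. Direct calculation gives

$$
\begin{aligned}
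\mu_3-3\mu_1\mu_2&=\rho^2\alpha_3-3\rho\alpha_1\alpha_2+3p\alpha_1,\\
\mu_4-3\mu_2^2&=\rho^3\alpha_4-3\rho^2\alpha_2^2+6\rho p\alpha_2+3pz .
\end{aligned}\tag{11}
$$

Each left side differs from its primed version by $O(\varepsilon^2)$. The estimates used below are symmetric in the two parameters, so assume $\rho>\rho'$. For $\rho'<x\le\rho$ define

$$
P(x)=p'-\tfrac13\big[(x^2-3x)-(\rho'^2-3\rho')\big]\alpha^2,\qquad\zeta(x)=\frac{P(x)}{x-1},
$$

$$\Phi(x)=(x^3-3x^2)\alpha^4+6x\alpha^2P(x)+3P(x)\zeta(x),$$

and extend $\Phi$ to $\rho'$ by continuity. The first line of (11), with (10), gives $p=P(\rho)+O(\omega)$, where $\omega=\varepsilon^2/s+s\varepsilon$. Differentiation gives

$$\frac{d\Phi}{dx}=-x^2\alpha^4+2x\alpha^2\zeta-3\zeta^2\le-\tfrac12\alpha^4-\zeta^2 .$$

Put $\chi=s^2+|\zeta(\rho)|$. Since $|P(x)-P(\rho)|\le C\Delta s^2$ and $\Delta\le\rho-1$, we have $|\zeta(x)|\ge|\zeta(\rho)|-Cs^2$. Hence

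$$\Phi(\rho')-\Phi(\rho)\ge c\Delta\chi^2 .$$

We also have $|p'|\le C\chi$ and $|\rho P(\rho)-\rho'p'|\le C\Delta\chi$. Substitute $p=P(\rho)+O(\omega)$ into the second line of (11), and use (10) and $\Delta|\alpha_2-\alpha^2|\le Cs\varepsilon$. The right side minus its primed version equals

$$\Phi(\rho)-\Phi(\rho')+O(\chi\omega+\omega^2/\Delta).$$

Thus $\Delta\chi^2\le C(\varepsilon^2+\chi\omega+\omega^2/\Delta)$, so $\Delta\le C(\varepsilon^2/\chi^2+\omega/\chi)$. Since $\chi\ge s^2$,

$$s\Delta\le C(\varepsilon+\varepsilon^2/s^3).\tag{12}$$

Together with $s\Delta\le Cs$, this gives (9) for $k=4$. It also covers $\mathcal C_1$ when $\rho_0>3/2$.

*Class $\mathcal C_1$ with $\rho_0\le3/2$.* Now $p=p'=0$ and $3-\rho-\rho'\ge\Delta$. The first line of (11) gives $s^2\Delta^2\le C(\varepsilon^2/s+s\varepsilon)$. Use this bound for $\varepsilon^{2/3}\le s\le\varepsilon^{1/3}$, the bound $s\Delta\le Cs$ for smaller $s$, and (12) for larger $s$. This gives (9) for $k=3$. ∎

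We still owe the proof of Lemma 2. From now on we work under $P_1$. Choose the signs of the pairs $(u_i,v_i)$ at random. Then flip the pairs $(\tilde u_k^s,\tilde v_k^s)$ so that $\langle\tilde u_k^s,u_k\rangle\ge0$. The joint law of $Y$ and all these vectors is invariant under $O(m)\times O(n)$.

Let $r_+$ be the number of $t_k$ above $\beta^{1/4}$. We use the following known limits [16, 3, 4]. First, $y_k\to\ell_k$ for $k\le r$, and $y_{r_++1}\to1+\sqrt\beta$. If $\beta<1$, then $y_m$ stays bounded away from zero. Finally, for $k\le r_+$ and $l\le r$,

$$\langle\tilde u_l^s,u_k\rangle\to\sqrt{a_k}\,\delta_{kl},\qquad\langle\tilde v_l^s,v_k\rangle\to\sqrt{b_k}\,\delta_{kl}.\tag{13}$$

**Lemma 4.** *The Gram matrix of the $3r$ vectors $u_k,\tilde u_k^1,\tilde u_k^2$ converges to the covariance matrix of the variables*

$$U_k,\qquad\tilde U_k^s=\sqrt{a_k}\,U_k+\sqrt{1-a_k}\,N_k^s,$$

*where all $U_k$ and $N_k^s$ are independent standard normals. The same holds for the right vectors, with $b_k$ in place of $a_k$ and an independent family $V_k,\tilde V_k^s$.*

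*Proof.* Consider the spectral measures of $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ at the vectors $(\tilde u_k,0)$ and $(0,\tilde v_k)$. The original frames are Haar and independent of $G$. By the Marchenko–Pastur law and the Woodbury identity, the two Stieltjes transforms converge, for $\operatorname{Im}z>0$, to

$$\frac{1+\mathcal D}{z(1-t_k^2\mathcal D)}\qquad\text{and}\qquad\frac{1+\beta\mathcal D}{z(1-t_k^2\mathcal D)} .$$

Here $\mathcal D$ solves $z^2=1+\beta+\beta\mathcal D+1/\mathcal D$ with $|\mathcal D|<\beta^{-1/2}$. It extends continuously to the real axis, with $\mathcal D(0)=-1$.

On $|z|\le1+\sqrt\beta$, the factor $1-t_k^2\mathcal D$ can vanish only at an endpoint, and only when $t_k=\beta^{1/4}$. It then vanishes like a square root. So the limit measures have no atoms in this interval, except for mass $(1-\beta)/(1+t_k^2)$ at zero in the second measure. It follows that

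$$\max_{r_+<i\le m}\big(\langle\tilde u_k,u_i\rangle^2+\langle\tilde v_k,v_i\rangle^2\big)\to0 .\tag{14}$$

If $\beta=1$, the projection of $\tilde v_k$ on $\ker Y$ also tends to zero.

The conditional density of the frames is proportional to $\exp(n\langle S,Y\rangle)$. It is invariant under flipping any pair $(u_i,v_i)$ and under orthogonal maps of $\ker Y$. Hence $\Gamma_k=\mathbb E[\tilde v_k\tilde v_k^\top\mid Y]$ is diagonal in the singular basis and scalar on $\ker Y$.

Let $\Pi$ project onto the orthogonal complement of $v_1,\dots,v_{r_+}$. Then $\|\Pi\Gamma_k\Pi\|_{op}\to0$. Off the kernel this follows from (14). On the kernel it follows from the remark after (14) if $\beta=1$, and from the bound $1/(n-m)$ if $\beta<1$. Thus

$$\mathbb E[\langle\Pi\tilde v_k^1,\Pi\tilde v_l^2\rangle^2\mid Y]=\operatorname{tr}(\Pi\Gamma_k\Pi\Gamma_l)\to0 .$$

The same argument applies on the left. Combine this with (13) and (14). ∎

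Let $F$ and $H$ be the frames obtained by applying Gram–Schmidt to the $3r$ left and right vectors, starting with the $u_k$ and the $v_k$. Call a weight *elementary* if $w_{ij}=mnA_{ii}B_{jj}$, where:

- $A$ is $I/m$, or $\frac12(ff_*^\top+f_*f^\top)$ for two columns $f,f_*$ of $F$, possibly equal;
- $B$ is $I/n$, or is formed in the same way from $H$.

Let $\bar Q(w,Y)$ be the average of $Q(w,Y)$ when $Y,F,H$ are rotated together by a Haar element of $SO(m)\times SO(n)$.

To compute it, put $A^\circ=A-(\operatorname{tr}A/m)I$, define $B^\circ$ likewise, and let $\gamma_m=m/(m+2)$. For $x$ uniform on the unit sphere of $\mathbb R^m$,

$$m^2\,\mathbb E[(x^\top Ax)xx^\top]=(\operatorname{tr}A)I+2\gamma_mA^\circ .$$

Therefore

$$
\begin{aligned}
\bar Q(w,Y)={}&\gamma_m\operatorname{tr}B\,\operatorname{tr}(A^\circ YY^\top)+\gamma_n\operatorname{tr}A\,\operatorname{tr}(B^\circ Y^\top Y)\\
&+2\gamma_m\gamma_n\operatorname{tr}(A^\circ YB^\circ Y^\top).
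\end{aligned}\tag{15}
$$

The next lemma shows that the dependence of the weights on $Y$ contributes only this bias.

**Lemma 5.** *There is a matrix $G^*$, distributed as $G$, with two properties. First, $F$ and $H$ are independent Haar frames, independent of $(G^*,y_1,\dots,y_m)$. Second, for every elementary weight,*

$$Q(w,Y)=\bar Q(w,Y)+Q(w,G^*)+o_P(1).$$

*Proof.* Draw Haar frames $F_0,H_0$, independent of each other and of everything else. Choose $R_1$ uniformly among the orthogonal matrices that send $F_0$ to $F$ and fix $\operatorname{span}(F,F_0)^\perp$ pointwise. Choose $R_2$ in the same way for $H_0$ and $H$. Set

$$G^*=R_1GR_2^\top .$$

The construction is equivariant. So $(G^*,F,H,y)$ and $(G,F_0,H_0,y)$ both have invariant laws, with the group acting trivially on $y=(y_i)$. They also lie on the same orbit. Applying an independent Haar rotation shows that their laws are equal, which proves the first property.

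The matrix $\Xi=Y-G^*$ has rank at most $13r$. Both $\Xi$ and $\Psi=Y+G^*$ have operator norm $O_P(1)$. Up to a rotation-invariant term,

$$2Q(w,Y)-2Q(w,G^*)=\operatorname{tr}(D_1\Xi D_2\Psi^\top),\tag{16}$$

where $D_1=\operatorname{diag}(mA_{ii})$ and $D_2=\operatorname{diag}(nB_{jj})$.

Condition on all these objects and rotate them together by a Haar element of $SO(m)\times SO(n)$. This preserves their joint law. Let $\mathcal M$ be one plus $\sqrt n$ times the largest absolute coordinate of the rotated columns of $F,H$ and the rotated singular vectors of $\Xi$ with nonzero singular value. There are boundedly many such vectors, so $\mathbb E\mathcal M^8\le C\log^4n$.

Differentiate (16) along a left rotation whose generator has unit Frobenius norm. The terms in which $\Xi$ or $\Psi$ is differentiated are at most

$$\|D_1\|_{op}\|D_2\|_{op}\|\Psi\|_{op}\|\Xi\|_F\le C\mathcal M^4\|\Psi\|_{op}\|\Xi\|_{op}.$$

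For the remaining term, $\|\dot D_1\|_F\le C\sqrt n\,\mathcal M$. Expanding $\Xi$ in its singular vectors gives

$$\|\operatorname{diag}(\Xi D_2\Psi^\top)\|_2\le Cn^{-1/2}\mathcal M^3\|\Psi\|_{op}\|\Xi\|_{op}.$$

So this term obeys the same bound. Right rotations are treated identically.

The Poincaré inequality on $SO(m)\times SO(n)$ states that $\operatorname{Var}\varphi\le(C/m)\,\mathbb E\|\nabla\varphi\|^2$ for the Frobenius metric [17, Chapter 5]. The conditional variance of (16) is therefore $O_P(n^{-1}\log^4n)$. Hence

$$Q(w,Y)-Q(w,G^*)=\bar Q(w,Y)-\bar Q(w,G^*)+o_P(1).$$

Finally, $G^*$ is independent of $F$ and $H$. Each of the three terms of (15), with $G^*$ in place of $Y$, tends to zero by the law of large numbers. ∎

**Proof of Lemma 2.** The inner products in (i) follow from Lemma 4.

The limiting Gram matrices are nonsingular. So $\hat w,w^1,w^2$ are linear combinations of elementary weights, with rotation-invariant coefficients that converge to constants. The rows of $\sqrt mF$ and $\sqrt nH$ have asymptotically Gaussian empirical moments. Consequently, the empirical covariances of the three weights converge to those of

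$$
\hat{\mathsf w}=\mathbb E[\mathsf w^1\mid U,V],\qquad\mathsf w^s=\Big(\sum_kt_k\tilde U_k^s\tilde V_k^s\Big)^2\quad(s=1,2).
$$

Indeed, this conditional expectation is the expression for $\hat w$ in (3), plus a constant.

The variables $\mathsf w^1,\mathsf w^2$ are conditionally i.i.d. given $(U,V)$. Hence

$$\operatorname{Var}\hat{\mathsf w}=\operatorname{Cov}(\hat{\mathsf w},\mathsf w^s)=\operatorname{Cov}(\mathsf w^1,\mathsf w^2).$$

By Wick's formula, this common value is

$$\sum_kt_k^4\big[(1+2a_k^2)(1+2b_k^2)-1\big]+2\sum_{k\ne l}\eta_k^2\eta_l^2=2K .$$

The same calculation with $a_k=b_k=1$ gives $\operatorname{Var}\mathsf w^s=2K_*$. This completes (i).

Next we evaluate (15), using $\|Y\|_F^2/m\to1$. For $A=u_ku_k^\top$ and $B=v_kv_k^\top$, the three terms tend to $\ell_k^2-1$, $\ell_k^2-\beta$ and $2\ell_k^2$. Replacing $B$ by $I/n$ leaves only the first, and replacing $A$ by $I/m$ leaves only the second. For $k\ne l$, the weight $U_{ik}U_{il}V_{jk}V_{jl}$ contributes $\ell_k\ell_l$. Summing gives $\bar Q(\hat w,Y)\to\nu$.

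For $w^s$, we use instead

$$
\tilde u_k^\top YY^\top\tilde u_l\to(1+t_k^2)\delta_{kl},\quad
\tilde v_k^\top Y^\top Y\tilde v_l\to(\beta+t_k^2)\delta_{kl},\quad
\tilde u_k^\top Y\tilde v_l\to t_k\delta_{kl}.
$$

These give $\bar Q(w^s,Y)\to K_*$.

Now expand $Y=S^s+(Y-S^s)$, whose two summands are independent. The cross term in $Q(w^s,Y)$ has conditional variance $O_P(1/n)$. The signal term is half the empirical variance of $w^s$. Thus $Q(w^s,Y)=T^s+K_*+o_P(1)$, and Lemma 5 yields

$$(T,T^1,T^2)=\big(Q(\hat w,G^*),\,Q(w^1,G^*),\,Q(w^2,G^*)\big)+o_P(1).$$

For each elementary weight, $Q(w,G^*)=O_P(1)$. We may therefore replace the coefficients of the weights by their limits, after which the weights are independent of $G^*$. They are $O_P(\log^2n)$ entrywise. Lindeberg's theorem, applied conditionally on $F$ and $H$, gives a centered Gaussian limit. Its covariance is $\beta/2$ times the limiting covariance of the weights. This proves (ii).

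For (iii), build a second weight $\hat w^\dagger$ from fresh Haar frames. Given $(G^*,y)$, the variables $Q(\hat w,G^*)$ and $Q(\hat w^\dagger,G^*)$ are i.i.d. The empirical covariance of the two weights tends to zero, so by Lindeberg's theorem the two variables are asymptotically independent. The identity used in (6) then gives

$$\mathbb E[\varphi(Q(\hat w,G^*))\mid G^*,y]\to\mathbb E\varphi(\xi)\quad\text{in }L^2,$$

and (iii) follows.

Finally, $\hat\sigma\to1$ and $\hat t_k\to\max(t_k,\beta^{1/4})$. So $\hat\eta$, $\hat K$ and all estimated coefficients in (3) converge to their true values. By Lemma 5 and (15), $Q(w,Y)=O_P(1)$ for each elementary weight. Hence $\hat T=T+o_P(1)$, which proves (iv). ∎

## 7 Conclusions

In the spiked Gaussian model, the shrinker of [1] cannot be improved when the contamination level is known, and it cannot be matched above the cutoff when that level and the noise variance are both unknown. The information that remains lies in the relation between the squared entries and the singular vectors, which no rotation-invariant rule can use. For worst-case incoherent signals, an unknown level turns a bounded error into a power of $n$.

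Two questions remain. Our exact constants assume Gaussian $Z$ and $W$ of equal variance, and we have not found the limit experiment for other laws. Also, the minimum-distance estimator in Theorem 3 is not claimed to be computationally efficient.
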